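# Sharp Soft Margin Bounds Without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The soft margin theorem of Shawe-Taylor and Cristianini bounds the error of every linear classifier in terms of its margin and slack variables. Like its order-optimal successor, it assumes independent and identically distributed examples. We remove this assumption and determine the best leading constant in the resulting theorem. The distribution of each example may depend arbitrarily on the past. For data in a ball of radius $R$ and target margin $\gamma$, the constant is the number of terms of the logistic sequence $1/4,\,3/16,\,39/256,\dots$ that are at least $\gamma^2/R^2$. The bound covers the 2-norm and 1-norm of the slacks and the count of margin errors. A matching lower bound holds as the error tends to zero. For non-linear classes we identify the exact constant with a combinatorial rank.

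**Keywords**

Soft margin, generalisation, dependent data, martingales, PAC-Bayes, mistake bounds

## I. Introduction

Soft margin bounds relate the error of a classifier to the amounts by which its training points fall short of a target margin $\gamma$. For $m$ independent examples in a ball of radius $R$, Shawe-Taylor and Cristianini [23, Theorem V.2] showed that with probability $1-\delta$ every linear classifier of unit norm has error

$$\epsilon=O\left(\frac{d\log(m/d)\log m+\log(m/\delta)}{m}\right),\qquad d\approx\frac{65(R+D)^2}{\gamma^2},$$

where $D$ is the 2-norm of its slack variables.

Later work reduced the logarithmic factors using Rademacher averages [3], PAC-Bayesian arguments [15], [18] and random projections [11]. Biggs and Guedj [6] gave the explicit hard margin bound $(8(R/\gamma)^2\ln m+\ln(1/\delta))/m$. The best order of magnitude is due to Larsen and Schalburg [16]. If $\tau$ is the fraction of margin errors and $1\le B=R/\gamma\le\sqrt m$, they prove

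$$\epsilon\le\tau+C\sqrt{\tau\,\frac{B^2\ln(e/\tau)+\ln(e/\delta)}{m}}+C\,\frac{B^2\ln(em/B^2)+\ln(e/\delta)}{m}. \tag{1}$$

This matches the lower bound of Grønlund, Kamma and Larsen [11] up to an unspecified constant. Hanneke and Kontorovich [12] remove the logarithm for one particular classifier, the hard margin SVM. Our concern, as in [23], is with bounds that hold for all classifiers.

Independence fails when data drift, come from a Markov chain, or are collected in response to earlier observations. Uniform laws for such data have been developed through sequential complexities [19], [1], [7], [22]. However, the proof of (1) uses the contraction principle, whose sequential version in [19] loses a factor $\ln^{3/2}m$. Martingale PAC-Bayesian inequalities [21], [8] allow the argument of [18] to be repeated, but this leaves $\ln m$ in place of $\ln(e/\tau)$.

We show that (1) holds for every stochastic process. It follows from a sharper inequality, valid for the slack norms as well, whose leading constant cannot be improved for any value of $R/\gamma$.

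The proof draws on several earlier ideas.

- Converting a mistake-bounded learner into a cover is due to Ben-David, Pál and Shalev-Shwartz [4]. Randomised versions appear in [1], [7].
- Counting the two kinds of mistake separately goes back to Helmbold, Littlestone and Long [13]. Our linear learner is an online maximum margin algorithm of the kind studied by Li and Long [17].
- Gaussian smoothing of the margin is taken from [15]. Using it at many scales follows the chaining arguments of [2], [24].

What we add is a way of combining these in which only one kind of mistake costs a logarithm, together with an exact count of such mistakes.

Section II summarises the results and Section III collects the tools. Section IV gives the central construction, which Section V applies to linear classes. Section VI proves the lower bound, and Section VII treats non-linear classes and regression.

## II. Summary of Results

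Let $X$ be a separable real Hilbert space. Let $(x_i,y_i)\in X\times\{-1,1\}$ be any adapted process with $\|x_i\|\le R$, and let $P_i$ be the conditional law of the $i$-th example given the past. For a unit vector $\mathbf u$ put

$$E=\sum_{i=1}^m P_i\{(x,y):y\langle\mathbf u,x\rangle\le0\},\qquad \epsilon=E/m.$$

These probabilities are computed with $\mathbf u$ held fixed, after which $\mathbf u$ may be chosen using the whole sample. For independent and identically distributed data, $\epsilon$ is the usual generalisation error, with margin zero counted as an error.

The slack variables are $\xi_i=\max\{0,\gamma-y_i\langle\mathbf u,x_i\rangle\}$. For $p\in[0,2]$ put

$$L=\sum_{i=1}^m(\xi_i/\gamma)^p,\qquad\text{with }0^0=0.$$

Thus $p=2$ gives $D^2/\gamma^2$, $p=1$ gives $\|\xi\|_1/\gamma$, and $p=0$ counts margin errors. We compare $L$ and $E$ through the Poisson divergence

$$K(L,E)=E-L-L\ln(E/L)\quad(E>L),\qquad K(L,E)=0\quad(E\le L),$$

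where $K(0,E)=E$. Finally define

$$a_0=\tfrac12,\qquad a_{j+1}=a_j(1-a_j),\qquad k(\theta)=\big|\{j\ge1:a_j\ge\theta^2\}\big|.$$

Then $k(\theta)=0$ for $\theta>1/2$, and $k(\theta)=1$ for $\sqrt3/4<\theta\le1/2$. The numbers $b_j=1/a_j$ satisfy $b_1=4$ and $b_{j+1}=b_j+1+1/(b_j-1)$. Hence $j+3\le b_j\le4j$ and $b_j=j+\ln j+O(1)$ for $j\ge1$. It follows that $k(\theta)\le\theta^{-2}$, and that $k(\theta)=\theta^{-2}-2\ln(1/\theta)+O(1)$ as $\theta\to0$.

Our main result is Theorem V.3. For fixed $\gamma\le R/2$ and $\epsilon\to0$, it says that with probability $1-\delta$ all classifiers satisfy

$$K(L,E)\le(1+o(1))\left(k(\gamma/R)\ln\frac1\epsilon+\ln\frac1\delta\right). \tag{2}$$

Theorem VI.3 and Corollary VI.4 show that the factor $1+o(1)$ cannot be replaced by any constant below 1. In particular, for fixed $\gamma$ and $\delta\le1/2$, the best possible hard margin bound is

$$\epsilon=(k(\gamma/R)+o(1))\frac{\ln m}{m}.$$

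Writing $\Lambda$ for the right side of (2), the case $p=2$ gives

$$\epsilon\le\frac1m\left(\frac D\gamma+\sqrt\Lambda\right)^2 .$$

In contrast with [23], the slack term has coefficient one and no logarithm, and no condition on atoms is needed.

Our claims of exact optimality refer to the family of all processes. We have not optimised the lower-order terms.

## III. Background Results

Let $z_1,z_2,\dots$ be an adapted process in a standard Borel space $Z$, with conditional laws $P_i$. For a sequence of functions $f=(f_i)$ on $Z$ write

$$\mathsf Pf=\sum_{i\le m}\int f_i\,dP_i,\qquad \mathsf Sf=\sum_{i\le m}f_i(z_i).$$

We identify sets with their indicators. We also use auxiliary randomness $\omega$ with law $\pi$, independent of the process. A sequence $f_i(\omega,z)$ is *predictable* if $f_i$ is jointly measurable in $\omega$, $z$ and the history before round $i$. Outside Section VII, $C$ denotes a universal constant that may change from line to line.

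The first lemma is a standard martingale PAC-Bayesian inequality [21], [8]. Part (b) uses a scalar inequality of the kind found in [9].

**Lemma III.1:** Let $f$ be bounded and predictable, and let $\nu\ge0$. Each of the following holds with probability at least $1-e^{-\nu}$, simultaneously for all $m$ and all laws $Q$ of $\omega$:

(a) $\mathbb E_Q[\mathsf P(1-e^{-f})-\mathsf Sf]\le \mathrm{KL}(Q\|\pi)+\nu$;

(b) $\mathbb E_Q[\mathsf Pf-\mathsf Sf]\le\frac12\mathbb E_Q[\mathsf Pf_+^2+\mathsf Sf_-^2]+\mathrm{KL}(Q\|\pi)+\nu$.

*Proof:* We have $1+t\le e^t$ and $\exp(-t-t_-^2/2)\le1-t+t_+^2/2$ for all real $t$. So for each $\omega$, the exponentials of

$$\mathsf P(1-e^{-f})-\mathsf Sf\qquad\text{and}\qquad \mathsf Pf-\mathsf Sf-\tfrac12\mathsf Pf_+^2-\tfrac12\mathsf Sf_-^2$$

are supermartingales in $m$ starting from 1. The same is true of their averages over $\pi$. By Ville's maximal inequality, each average stays below $e^\nu$ with probability at least $1-e^{-\nu}$. Now use $\mathbb E_QF\le\mathrm{KL}(Q\|\pi)+\ln\mathbb E_\pi e^F$. ∎

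**Lemma III.2:** Let $0\le L<E$ and $K=K(L,E)$. Then

$$\max\left\{(\sqrt E-\sqrt L)^2,\ \frac{(E-L)^2}{2E}\right\}\le K\le E. \tag{3}$$

Let $\Phi(\lambda)=(1-e^{-\lambda})E-\lambda L$. For $0<\eta\le1/3$ and $\lambda_*=\min\{\ln(E/L),\ln(1/\eta)\}$,

$$\Phi(\lambda_*)\ge(1-\eta)K,\qquad K\le\lambda_*^2E\le2K/\eta. \tag{4}$$

*Proof:* For (3), write $K=\int_L^E(1-L/s)\,ds$. The integrand is at most 1, and is at least both $1-\sqrt{L/s}$ and $(s-L)/E$.

Next, $K=\int_0^\infty e^{-s}(E-Le^s)_+\,ds$, and $\Phi(\lambda_*)$ is the part of this integral over $[0,\ln(1/\eta)]$. The second factor is non-increasing, so this part is at least $(1-\eta)K$.

Finally, $K=E\int_0^{\ln(E/L)}se^{-s}ds$. This integral is at least $\eta\lambda_*^2/2$, and at most $\min\{1,\ln^2(E/L)\}\le\lambda_*^2$. ∎

We also need Gaussian perturbations. Fix an orthonormal basis $(e_j)$ of $X$. Let $\mathcal N(w,s)$ be the law of a sequence $\mathbf w$ of independent normal variables with means $\langle w,e_j\rangle$ and variance $s$. Put $\langle\mathbf w,z\rangle=\sum_j\mathbf w_j\langle z,e_j\rangle$, or 0 if the series diverges. For each $z$ this is normal with mean $\langle w,z\rangle$ and variance $s\|z\|^2$, and

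$$\mathrm{KL}(\mathcal N(w,s)\,\|\,\mathcal N(0,s))=\|w\|^2/(2s). \tag{5}$$

## IV. Constructing the Auxiliary Sets

We construct predictable sets that contain almost all the errors of a given classifier but few training points. They are produced by an online learner, which is used only in the analysis.

**Definition IV.1:** A *learner* maps each finite list of points labelled *low* or *safe* to a set $V\subseteq Z$, in a jointly measurable way. A *target* is a pair of disjoint measurable sets $(A,G)$, its low and safe points. A *miss* is a point of $A\setminus V$, and a *false alarm* is a point of $G\cap V$.

Start from the empty list, and repeatedly append either a current miss, labelled low, or a current false alarm, labelled safe. The learner has *type $(k,n)$* for the target if every list obtainable in this way has at most $k$ misses and at most $n$ false alarms.

**Lemma IV.2:** Fix a learner, predictable sets $B_i$, numbers $\rho,q\in(0,1/2]$ and $r\in[\rho,1]$. There are a law $\pi$ and predictable sets $U_i(\omega)\subseteq B_i$ with the following property. For every realisation of the process, every $m$, and every target for which the learner has type $(k,n)$, some law $Q$ satisfies

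$$\mathbb E_Q\,\mathsf P((A\cap B)\setminus U)\le k/r,\qquad \mathbb E_Q\,\mathsf SU\le\mathsf S(G^c)+k+n/q,$$

$$\mathrm{KL}(Q\|\pi)\le k\ln(r/\rho)+2\rho\,\mathsf PB+2q\,\mathsf S(G^c).$$

If $k=0$, then $Q$-almost surely $A\cap B_i\subseteq U_i$ for all $i\le m$.

*Proof:* Under $\pi$, each round has three independent variables. The first is uniform, and is used to generate a ghost point $z_i'\sim P_i$. The others are coins $c_i$ and $d_i$, equal to 1 with probabilities $\rho$ and $q$.

At the start of round $i$ put $U_i=B_i\cap V$, where $V$ is the learner's current set. Then update the list as follows.

1. If $c_i=1$ and $z_i'\in B_i\setminus U_i$, append $z_i'$ labelled low.
2. Otherwise, if $d_i=1$ and $z_i\in U_i$, append $z_i$ labelled safe.

The sets $U_i$ are predictable and do not depend on the target.

To define $Q$, fix the realisation and change only the coin probabilities in rounds $i\le m$. When $z_i'\in B_i\setminus U_i$, give $c_i=1$ probability $r1_A(z_i')$. Give $d_i=1$ probability $q1_G(z_i)$. Every point appended in these rounds is now a miss or a false alarm. If $k=0$, no miss can exist at any state reached, which proves the last assertion.

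The expected number of misses appended is $r\,\mathbb E_Q\mathsf P((A\cap B)\setminus U)$, and it is at most $k$. This gives the first inequality.

Consider the rounds with $z_i\in U_i\cap G$. At most $k$ of them append a ghost point. Each of the others appends a false alarm with conditional probability $q$, so their expected number is at most $n/q$. This gives the second inequality.

For the third, use the chain rule for relative entropy. The coin $c_i$ contributes only when $z_i'\in B_i$. It then contributes at most $-\ln(1-\rho)\le2\rho$, plus $r\ln(r/\rho)$ if $z_i'\in A\setminus U_i$. By the first inequality, these additional terms total at most $k\ln(r/\rho)$ in expectation. The coin $d_i$ contributes $-\ln(1-q)\le2q$ when $z_i\notin G$, and nothing otherwise. ∎

Only the misses are charged the factor $\ln(r/\rho)$. We can therefore afford a learner that makes many false alarms in order to make as few misses as possible.

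## V. Soft Margins for Linear Function Classes

Put $z=yx/R$ and $w=R\mathbf u/\gamma$, so that $Z$ is the unit ball of $X$. Then

$$E=\mathsf P\{\langle w,z\rangle\le0\},\qquad L=\sum_{i\le m}(1-\langle w,z_i\rangle)_+^p.$$

For $0<\eta\le1/10$ and an integer $k\ge0$, let

$$W_k=\{w:\|w\|^2<(1-4\eta)^2/a_{k+1}\}.$$

Every $w\in W_k$ has $\|w\|^2\le4(k+1)$. With $w$ we associate the target

$$A=\{z:\langle w,z\rangle\le2\eta\},\qquad G=\{z:\langle w,z\rangle\ge1-\eta\}.$$

**Lemma V.1:** There is a learner that has type $(k,\,4(k+1)/\eta^2)$ for every $w\in W_k$.

*Proof:* Let $v$ be the vector of least norm satisfying $\langle v,z\rangle\le2\eta$ on the listed low points and $\langle v,z\rangle\ge1-\eta$ on the listed safe points. Take $v=0$ if there is none. The learner outputs $V=\{z:\langle v,z\rangle<1-2\eta\}$.

Along a list of misses and false alarms, $w$ is feasible, so $\|v\|\le\|w\|$. If $v'$ succeeds $v$, then $v'$ lies in the convex set over which $v$ has least norm. Hence

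$$\langle v'-v,v\rangle\ge0,\qquad\|v'\|^2\ge\|v\|^2+\|v'-v\|^2. \tag{6}$$

A false alarm gives $\|v'-v\|\ge\eta$, so there are at most $\|w\|^2/\eta^2$ of them.

Now let $z$ be a miss, and put $\kappa=1-4\eta$. Then $\langle v,z\rangle>\kappa$ and $\langle v-v',z\rangle\ge\kappa$. In particular $\alpha=\kappa^2/\|v\|^2$ lies in $(0,1)$. The component $z_\perp$ of $z$ orthogonal to $v$ satisfies $\|z_\perp\|^2\le1-\alpha$. By (6),

$$\langle v-v',z_\perp\rangle=\langle v-v',z\rangle+\frac{\langle v,z\rangle}{\|v\|^2}\langle v'-v,v\rangle\ge\kappa.$$

Therefore

$$\|v'\|^2\ge\frac{\kappa^2}{\alpha}+\frac{\kappa^2}{1-\alpha}=\frac{\kappa^2}{\alpha(1-\alpha)}.$$

So a miss replaces $\alpha$ by at most $\alpha(1-\alpha)$, and a false alarm does not increase $\alpha$. The map $\alpha\mapsto\alpha(1-\alpha)$ is at most $1/4$ and is increasing on $[0,1/2]$. After $j\ge1$ misses we thus have $\alpha\le a_j$. Since $\alpha\ge\kappa^2/\|w\|^2>a_{k+1}$, there are at most $k$ misses. ∎

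We first prove the bound with all parameters fixed in advance.

**Proposition V.2:** Fix $p$, $\eta$ and $k$ as above, an integer $N\ge1$, and numbers $0<H\le N$, $\lambda>0$ and $\nu\ge0$. With probability at least $1-4e^{-\nu}$, for all $m\le N$ and all $w\in W_k$ with $L,E\le H$,

$$(1-e^{-\lambda})E-\lambda L\le(1+C\eta)\left(k\ln\frac NH+\nu\right)+C\eta^2\lambda^2H+\frac{C(k+1)}{\eta^6}.$$

*Proof:* The left side is at most $H$, so we may assume

$$H\ge k\ln(N/H)+\nu+(k+1)\eta^{-6}.$$

Put $M=k\ln(N/H)+\nu+5(k+1)\eta^{-2}$, and note that $M\le H$.

*Step 1: the auxiliary sets.* Apply Lemma IV.2 to the learner of Lemma V.1, with

$$B_i=Z,\qquad\rho=\frac{k+1}N,\qquad r=\frac{k+1}{\eta^5H},\qquad q=\frac{k+1}H.$$

All three numbers are at most $\eta$. A training point outside $G$ contributes at least $\eta^2$ to $L$, so $\mathsf S(G^c)\le H/\eta^2$. The law $Q$ associated with $w$ and $m$ therefore satisfies

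$$\mathrm{KL}(Q\|\pi)+\nu\le M,\qquad\mathbb E_Q\mathsf P(A\setminus U)\le\eta^5H,\qquad\mathbb E_Q\mathsf SU\le6H/\eta^2. \tag{7}$$

Lemma III.1(a) with $f=1_U$ gives $\mathbb E_Q\mathsf PU\le10H/\eta^2$, except with probability $e^{-\nu}$. Since $A\subseteq G^c$, we obtain

$$\mathbb E_Q\mathsf PU+\mathbb E_Q\mathsf SU+\mathsf PA+\mathsf SA\le CH/\eta^2. \tag{8}$$

*Step 2: a smooth loss.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Define

$$\psi(t)=\chi(t/\eta)\,(1+\eta-\eta e^{t/\eta})^p\quad(t\le\eta),\qquad\psi(t)=0\quad(t>\eta).$$

For $t\le\eta$ the base of the power lies in $[0.8,1+\eta]$ and is at most $1-t$. It is at least 1 for $t\le0$. Hence, with $c=(1+\eta)^2$,

$$1_{\{t\le0\}}\le\psi(t)\le\min\{c,(1-t)_+^p\},\qquad|\psi''(t)|\le C\eta^{-2}1_{\{t\le\eta\}}. \tag{9}$$

For a function $h(t,z)$ let $T_sh(t,z)=\mathbb E\,h(t+\sqrt s\,\|z\|\zeta,z)$, where $\zeta$ is standard normal. These operators form a semigroup, and the heat equation gives

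$$T_s\psi-\psi=\frac{\|z\|^2}2\int_0^sT_\sigma\psi''\,d\sigma. \tag{10}$$

For $j\ge0$ put $s_j=\eta^64^{-j}$, and for $j\ge1$ put $\phi_j=\psi-T_{3s_j}\psi$. Then

$$T_{s_j}\phi_j=T_{s_j}\psi-T_{s_{j-1}}\psi,\qquad|\phi_j|\le C\eta^44^{-j},\qquad|T_{s_0}\psi-\psi|\le C\eta^4.$$

From now on these functions are evaluated at $t=\langle w,z\rangle$ unless another argument is shown.

Suppose first that $k\ge1$. Let $J\ge0$ be least such that $\exp(-\eta^2/(2s_J))\le\eta^5H/N$. Then

$$1/s_J\le\eta^{-6}+8\eta^{-2}\ln(N/(\eta^5H)). \tag{11}$$

Outside $A$ we have $t>2\eta$. The Gaussian tail bound therefore gives

$$T_s1_{\{t\le\eta\}}\le1_A+\eta^5H/N\qquad(s\le s_J). \tag{12}$$

Let $I_j=1_U$ for $j\le J$ and $I_j=1$ for $j>J$. Telescoping separately on $U$ and its complement gives the uniformly convergent decomposition

$$\psi=1_UT_{s_0}\psi+1_{U^c}T_{s_J}\psi+\sum_{j\ge1}I_jT_{s_j}\phi_j. \tag{13}$$

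If $k=0$, then $Q$-almost surely $\psi$ vanishes outside $U$. In that case we use (13) with $J=\infty$ and without its second term.

*Step 3: bounding the terms.* Write $Y(h)=\mathbb E_Q[\mathsf Ph-\mathsf Sh]$. For a term smoothed at variance $s$, we use Lemma III.1 with prior $\pi\otimes\mathcal N(0,s)$ and posterior $Q\otimes\mathcal N(w,s)$. By (5) and (7), the relative entropy plus $\nu$ is at most $M+2(k+1)/s$. None of the functions $f$ chosen below depends on $w$ or $m$.

For the first term, use part (a) with $f=(\lambda/c)1_U\psi(\langle\mathbf w,z\rangle)$. We have $1-e^{-\lambda t}\ge(1-e^{-\lambda})t$ on $[0,1]$. Writing $e_\lambda=\lambda-1+e^{-\lambda}\le\lambda^2/2$, we get

$$\begin{aligned}\lambda Y(1_UT_{s_0}\psi)&\le e_\lambda\,\mathbb E_Q\mathsf P(1_UT_{s_0}\psi)+c\,\big(M+2(k+1)\eta^{-6}\big)\\&\le e_\lambda\,\mathsf P\psi+C\eta^2\lambda^2H+c\,\big(M+2(k+1)\eta^{-6}\big),\end{aligned}$$

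where the second line uses (8) and $|T_{s_0}\psi-\psi|\le C\eta^4$.

For the second term, use part (b) with the non-negative function $f=\lambda\eta^{-3}1_{U^c}\psi(\langle\mathbf w,z\rangle)$. By (7) and (12), $\mathbb E_Q\mathsf P(1_{U^c}T_{s_J}(\psi^2))\le2c^2\eta^5H$. Hence

$$\begin{aligned}\lambda Y(1_{U^c}T_{s_J}\psi)&\le c^2\eta^2\lambda^2H+\eta^3\big(M+2(k+1)/s_J\big)\\&\le C\eta^2\lambda^2H+C\eta M+2(k+1)\eta^{-3}.\end{aligned}$$

The last step uses (11), $k+1\le2k$ and $k\ln(N/(\eta^5H))\le M$.

For the $j$-th term of the series, use part (b) with $f=\lambda8^j\eta^{-1}I_j\phi_j(\langle\mathbf w,z\rangle,z)$ and with $\nu+j$ in place of $\nu$. If $j\le J$, then

$$I_jT_{s_j}(\phi_j^2)\le C\eta^816^{-j}1_U.$$

If $j>J$, then $4s_j\le s_J$. So (9), (10), Jensen's inequality and (12) give

$$T_{s_j}(\phi_j^2)\le C\eta^816^{-j}(1_A+\eta^5H/N).$$

In both cases (8) yields $\mathbb E_Q(\mathsf P+\mathsf S)(I_jT_{s_j}(\phi_j^2))\le C\eta^616^{-j}H$. Therefore

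$$\lambda Y(I_jT_{s_j}\phi_j)\le C\eta^52^{-j}\lambda^2H+\eta8^{-j}\big(M+j+2(k+1)4^j\eta^{-6}\big).$$

The failure probabilities total at most $(3+\sum_{j\ge1}e^{-j})e^{-\nu}\le4e^{-\nu}$. Add the bounds using (13), and subtract $e_\lambda\mathsf P\psi$ from both sides. This gives

$$(1-e^{-\lambda})\mathsf P\psi-\lambda\mathsf S\psi\le(1+C\eta)M+C\eta^2\lambda^2H+C(k+1)\eta^{-6}.$$

By (9), $\mathsf P\psi\ge E$ and $\mathsf S\psi\le L$, and the result follows. ∎

We can now let the data select the parameters.

**Theorem V.3:** Fix $p\in[0,2]$, $\eta\in(0,1/2]$, $\delta\in(0,1)$ and $m\ge1$. Consider any adapted process of labelled examples with $\|x_i\|\le R$. With probability at least $1-\delta$, for all unit vectors $\mathbf u$ and all $\gamma>0$ such that $E>L$,

$$K(L,E)\le\Lambda:=(1+\eta)\left(k\ln\frac mE+\ln\frac1\delta+2\ln\ln\frac{em}E\right)+\frac{C(k+1)}{\eta^6},$$

where $k=k((1-\eta)\gamma/R)$. The same holds simultaneously for all $m\ge1$ if $2\ln\ln(em)$ is added inside the bracket.

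*Proof:* For now let $\eta$ be below a small universal constant, and fix $N$. Apply Proposition V.2 for all integers $k,j\ge0$ and $l\ge1$, with

$$H=2^{-j}N,\qquad\lambda=l/\sqrt H,\qquad\nu=\ln(1/\delta)+k+2\ln(j+1)+2\ln l+3.$$

The failure probabilities sum to less than $\delta$.

Take $m\le N$, $\mathbf u$ and $\gamma$ with $E>L$. Put $k=k((1-4\eta)\gamma/R)$, so that $w\in W_k$. We may assume $K=K(L,E)\ge\eta^{-6}$. Choose $j$ with $H/2<E\le H$. With $\lambda_*$ as in Lemma III.2, put $l=\lfloor\lambda_*\sqrt H\rfloor$.

By (4), $\lambda_*\sqrt H\ge\eta^{-3}$, so $(1-\eta)\lambda_*\le\lambda\le\lambda_*$. Since $\Phi$ is concave and $\Phi(0)=0$, it follows that $\Phi(\lambda)\ge(1-\eta)^2K$. Also $l^2=\lambda^2H\le4K/\eta$. Hence

$$2\ln l\le\eta K+\ln(4/\eta^2),\qquad \eta^2\lambda^2H\le4\eta K.$$

Moreover $j+1\le2\ln(eN/E)$. Substituting into Proposition V.2 gives

$$(1-C\eta)K\le(1+C\eta)\left(k\ln\frac NE+\ln\frac1\delta+2\ln\ln\frac{eN}E\right)+\frac{C(k+1)}{\eta^6}.$$

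Now replace $\eta$ by $\eta/C'$ for a large universal $C'$. The resulting value of $k$ is at most the one in the statement. Taking $N=m$ proves the first assertion.

For the second, use every $N=2^h$, $h\ge0$, with confidence parameter $\delta/(2(h+1)^2)$, and choose $m\le N<2m$. ∎

For each $\theta>0$ we have $k((1-\eta)\theta)=k(\theta)$ once $\eta$ is small enough. This gives (2).

**Corollary V.4:** On the event of Theorem V.3, whenever $E>L$,

$$E\le(\sqrt L+\sqrt\Lambda)^2\qquad\text{and}\qquad E\le L+\sqrt{2L\Lambda}+2\Lambda.$$

In particular, (1) holds for every adapted process and each $p\in[0,2]$, for all classifiers and margins with $\tau=L/m\le1$ and $1\le B\le\sqrt m$.

*Proof:* The two inequalities follow from (3). For (1), take $\eta=1/2$, so that $\Lambda\le C(B^2\ln(em/E)+\ln(1/\delta))$. If $E\le\max\{L,B^2\}$, then (1) is immediate. Otherwise $\ln(em/E)$ is at most both $\ln(e/\tau)$ and $\ln(em/B^2)$. ∎

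The theorem also controls the error under a fixed test distribution $P$. If $P_i\ge\alpha_iP$ for numbers $\alpha_i\ge0$, that error is at most $E/\sum_{i\le m}\alpha_i$. This covers Markov chains satisfying a one-step Doeblin condition, and adaptive sampling that draws from $P$ with probability $\alpha_i$.

## VI. Lower Bounds

We state the lower bound for any non-empty class $\mathcal G$ of real functions on $Z$. The value $g(z)$ represents the margin in units of $\gamma$, and $E(g)=\mathsf P\{g\le0\}$.

**Definition VI.1:** Fix $\beta>0$. If $j=0$ or $n=0$, a class is *$(j,n)$-splittable* when it is non-empty. For $j,n\ge1$, a class $\mathcal V$ is $(j,n)$-splittable when there is a *splitting point* $z$ such that

- $\{g\in\mathcal V:g(z)\le0\}$ is $(j-1,n)$-splittable, and
- $\{g\in\mathcal V:g(z)\ge\beta\}$ is $(j,n-1)$-splittable.

The rank $\mathrm{rk}_\beta(\mathcal G)$ is the supremum of those $j$ for which $\mathcal G$ is $(j,n)$-splittable for all $n$.

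This is a margin version of notions known for binary classes: the trade-off trees of [13], the effective width of [20] and the thicket density of [5].

We need a binomial estimate. Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws. For $\tau<\theta$ we have $\mathrm{kl}(\tau\|\theta)=\int_\tau^\theta\frac{s-\tau}{s(1-s)}ds$, and so

$$K(\tau,\theta)\le\mathrm{kl}(\tau\|\theta)\le K(\tau,\theta)/(1-\theta). \tag{14}$$

**Lemma VI.2:** Let $0\le\tau<\theta\le1/2$, let $b\ge1$ be an integer, and put $h=b\,\mathrm{kl}(\tau\|\theta)$. Then

$$\Pr\{\mathrm{Bin}(b,\theta)\le b\tau\}\ge\tfrac14e^{-h-8\sqrt h}.$$

*Proof:* For $\tau=0$ the probability is $e^{-h}$. Otherwise let $T\sim\mathrm{Bin}(b,\tau)$. Greenberg and Mohri [10] prove that $\Pr\{\mathrm{Bin}(b,s)\ge bs\}>1/4$ whenever $s>1/b$. Applied to $b-T$, this gives $\Pr\{T\le b\tau\}\ge1/4$; the case $b=1$ is immediate. Since $\mathbb E(b\tau-T)_+\le\frac12\sqrt{b\tau}$, we get

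$$\mathbb E[b\tau-T\mid T\le b\tau]\le2\sqrt{b\tau}.$$

The likelihood ratio of $\mathrm{Bin}(b,\theta)$ to $\mathrm{Bin}(b,\tau)$ is $\exp(-h-\lambda(b\tau-T))$, where

$$\lambda=\int_\tau^\theta\frac{ds}{s(1-s)}\le\frac{4(\sqrt\theta-\sqrt\tau)}{\sqrt\tau}\le4\sqrt{\frac h{b\tau}}$$

by (3) and (14). Now apply Jensen's inequality conditionally on $T\le b\tau$. ∎

As in the lower bounds for independent data [11], [14], the errors will be placed on points that happen to be undersampled. Here each new point is chosen after the earlier counts are known.

**Theorem VI.3:** For each $\eta\in(0,1)$ there is $\epsilon_0>0$, depending only on $\eta$, with the following property. Suppose that $1\le k\le\mathrm{rk}_\beta(\mathcal G)$ is an integer, $k\le E\le\epsilon_0m$, $0\le L<E$, $0<\delta\le1/2$ and

$$K(L,E)\le(1-\eta)\left(k\ln\frac mE+\ln\frac1\delta\right).$$

Then for some process, with probability greater than $\delta$, there is $g\in\mathcal G$ with $E(g)\ge E$ and $\mathsf S\{g<\beta\}\le L$.

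*Proof:* Put $b=\lceil2E/(k\eta)\rceil$, $\theta=E/(kb)\le\eta/2$ and $\tau=L/(kb)$. The class is $(k,m+2)$-splittable. Let $z_*$ be a splitting point, and restrict the class to $\{g(z_*)\ge\beta\}$.

The process now runs trials of $b$ rounds each. A trial takes a splitting point $z$ of the current class. In each round it independently outputs $z$ with probability $\theta$, and $z_*$ otherwise. The trial *succeeds* if $z$ appears at most $L/k$ times, and the class is then restricted to $\{g(z)\le0\}$. Otherwise it is restricted to $\{g(z)\ge\beta\}$. After $k$ successes, or when fewer than $b$ rounds remain, the process outputs only $z_*$.

By Definition VI.1 the required splitting points exist and the final class is non-empty. If there were $k$ successes, each of its members has $E(g)\ge kb\theta=E$ and $\mathsf S\{g<\beta\}\le L$.

It remains to bound the probability of $k$ successes. Since $b\le3E/(k\eta)$, for small $\epsilon_0$ there is room for $kn$ trials, where

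$$n=\lfloor m/(kb)\rfloor\ge\eta m/(6E).$$

Put $a=\ln(m/E)+k^{-1}\ln(1/\delta)$. By (14),

$$b\,\mathrm{kl}(\tau\|\theta)\le\frac{K(L,E)}{k(1-\eta/2)}\le(1-\eta/2)a.$$

Each trial has the same conditional success probability $s$, and Lemma VI.2 gives

$$ns\ge\frac\eta{24}\,e^{\eta a/2-8\sqrt a}\,\delta^{1/k}\ge10\,\delta^{1/k}$$

if $\epsilon_0$ is small enough, because $a\ge\ln(1/\epsilon_0)$.

The required probability is at least $\Pr\{\mathrm{Bin}(kn,s)\ge k\}$. If $\delta^{1/k}\le1/2$, split the trials into $k$ groups of $n$. Each group independently contains a success with probability at least $1-e^{-ns}>\delta^{1/k}$. If $\delta^{1/k}>1/2$, the binomial mean is at least $5k$, and Chebyshev's inequality gives probability at least $11/16>\delta$. ∎

**Corollary VI.4:** Let $X$ be infinite-dimensional and $k=k(\gamma/R)\ge1$. Under the numerical conditions of Theorem VI.3, there is a process in the ball of radius $R$ for which the following has probability greater than $\delta$. Some unit vector $\mathbf u$ has $m\epsilon\ge E$, while $\sum_i(\xi_i/\gamma)^p\le L$ for all $p\in[0,2]$.

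*Proof:* We exhibit the splitting points for $\beta=1$. Start with any $w_0$ of squared norm $1/a_0$. Suppose the current vector $w_j$ has squared norm $1/a_j$. Take a unit vector $e$ orthogonal to all vectors used so far, and put

$$z=a_jw_j+\sqrt{1-a_j}\,e.$$

Then $\|z\|=1$ and $\langle w_j,z\rangle=1$. On the branch $g(z)\ge1$ keep $w_j$. On the branch $g(z)\le0$ pass to

$$w_{j+1}=w_j-e/\sqrt{1-a_j}.$$

This vector has value 0 at $z$, unchanged values at earlier points, and squared norm $1/a_j+1/(1-a_j)=1/a_{j+1}$.

Run the process of Theorem VI.3 with these points, taking $x=-Rz$ and $y=-1$. The final vector has squared norm at most $1/a_k\le R^2/\gamma^2$, and it takes only the values 0 and 1 on the points used. Normalise it to obtain $\mathbf u$. Every slack is then 0 or $\gamma$, and at most $L$ of them are non-zero. ∎

Since $\epsilon_0$ does not depend on $k$, the upper and lower bounds also match when $\gamma/R$ and $\epsilon$ tend to zero together.

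## VII. Non-linear Function Spaces

We now show that the rank gives the exact constant for general classes. To avoid questions of measurability we take $Z$ countable. For $0<p\le2$ we use the truncated slacks

$$L(g)=\sum_{i\le m}\min\{1,(1-g(z_i))_+\}^p.$$

Upper bounds in terms of $L(g)$ also hold for the untruncated norms. The next lemma adapts the learner of [13].

**Lemma VII.1:** If $\mathrm{rk}_\beta(\mathcal G)=k<\infty$, then for some finite $n$ there is a learner of type $(k,n)$ for all targets $(\{g\le0\},\{g\ge\beta\})$ with $g\in\mathcal G$.

*Proof:* Choose $n$ so that $\mathcal G$ is not $(k+1,n+1)$-splittable. The learner keeps the class $\mathcal V$ of functions consistent with its list. It also keeps a pair $(j,l)$, initially $(k+1,n+1)$, such that $\mathcal V$ is not $(j,l)$-splittable. It outputs the set of $z$ for which $\{g\in\mathcal V:g(z)\le0\}$ is $(j-1,l)$-splittable, or the empty set if a counter has reached zero.

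After a miss, the invariant holds with $(j-1,l)$. After a false alarm it holds with $(j,l-1)$, since otherwise $\mathcal V$ would have been $(j,l)$-splittable. The target function stays in $\mathcal V$, so neither counter can reach zero. ∎

The rank is integer-valued and non-increasing in $\beta$. When finite, it is therefore constant on some interval $(1-\eta,1)$.

**Theorem VII.2:** Suppose $\mathrm{rk}_\beta(\mathcal G)<\infty$ for all $\beta>0$, and let $k=\lim_{\beta\uparrow1}\mathrm{rk}_\beta(\mathcal G)$. For every $\sigma>0$ there is $C=C(\mathcal G,\sigma)$ such that, for every process and all $0\le L<E\le m$,

$$\Pr\{\exists g\in\mathcal G:\ L(g)\le L,\ E(g)\ge E\}\le C\,m^k\exp\big(-K(L,E)+\sigma E\big).$$

*Proof:* We may assume $E\ge4$ and $k\ln m\le E$, since otherwise the bound is trivial. Choose $\eta\le1/3$ so small that $\mathrm{rk}_{1-\eta}(\mathcal G)=k$ and $\eta+6\eta\ln(1/\eta)\le\sigma/2$. Lemma VII.1 gives a learner of type $(k,n)$ at level $1-\eta$, and one of type $(k',n')$ at level $\eta$. Let $g$ be as in the event.

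Apply Lemma IV.2 to the first learner with $B_i=Z$, $r=1$, $\rho=1/(2m)$ and $q=1/E$. Since $\mathsf S\{g<1-\eta\}\le E/\eta^2$, we obtain sets $U_i$ with

$$\mathbb E_Q\mathsf P(\{g\le0\}\setminus U)\le k,\qquad\mathbb E_Q\mathsf SU\le CE,\qquad\mathrm{KL}(Q\|\pi)\le k\ln m+C.$$

Lemma III.1(a) then gives $\mathbb E_Q\mathsf PU\le CE$ for all such $g$, except with probability $e^{-E}$.

Conditionally on the first auxiliary variable, apply Lemma IV.2 to the second learner with $B_i=U_i$, $r=1$, $\rho=1/E$ and $q=E^{-1/2}$. Call the resulting sets $U_i'$, and let $Q$ and $\pi$ now denote the joint laws. We have $\mathsf S\{g<\eta\}\le L/(1-\eta)^2\le L+6\eta E$. Using the chain rule,

$$\mathbb E_Q\mathsf PU'\ge E-k-k',\qquad\mathbb E_Q\mathsf SU'\le L+6\eta E+C\sqrt E,$$

$$\mathrm{KL}(Q\|\pi)\le k\ln m+C\sqrt E.$$

Take $f=\lambda_*1_{U'}$, with $\lambda_*$ from Lemma III.2. By (3), (4) and the choice of $\eta$,

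$$\mathbb E_Q[\mathsf P(1-e^{-f})-\mathsf Sf]-\mathrm{KL}(Q\|\pi)\ge K(L,E)-k\ln m-\sigma E/2-C\sqrt E.$$

The right side exceeds $K(L,E)-k\ln m-\sigma E-C$. By Lemma III.1(a), the probability that any $Q$ achieves this is at most $Cm^ke^{-K(L,E)+\sigma E}$. The additional $e^{-E}$ is absorbed because $K(L,E)\le E$. ∎

**Corollary VII.3:** In the setting of Theorem VII.2, let $L=a\ln m$ and $E=b\ln m$ with $0<a<b$ fixed. If $K(a,b)>k$, the probability in that theorem tends to zero uniformly over all processes. If $K(a,b)<k$, then for every large $m$ it exceeds $1/2$ for some process.

*Proof:* The first statement is Theorem VII.2 with $\sigma$ small. For the second, choose $\beta<1$ with $m(1-\beta)^p\le1$. Then $\mathrm{rk}_\beta(\mathcal G)\ge k$ and $L(g)\le\mathsf S\{g<\beta\}+1$. Apply Theorem VI.3 with $L-1$ in place of $L$, with $\delta=1/2$ and with $\eta$ small. ∎

For classification with a class $\mathcal F$, take $g(x,y)=yf(x)/\gamma$. A $(j,j)$-splittable class shatters a complete binary tree of depth $j$. So $\mathrm{rk}_\beta$ is at most the sequential fat-shattering dimension [19] of $\mathcal F$, with margin $\beta\gamma/2$ on each side of the witness. This dimension can be infinite when the ordinary one is finite, so Theorem VII.2 does not contain the non-linear theorems of [23].

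For regression with target accuracy $\theta$, take $g(x,y)=(\theta-|f(x)-y|)/\gamma$. Then $\gamma(1-g)_+$ is the $(\theta-\gamma)$-insensitive loss, and $E(g)/m$ is the average conditional probability of an error of size at least $\theta$. Theorem VII.2 and Corollary VII.3 apply unchanged.

## VIII. Conclusions

The soft margin bound for linear classifiers holds at its optimal rate without independence, stationarity or mixing. Its leading constant is the least number of misses that an online learner can guarantee while keeping its false alarms bounded. For linear classes this number is given by the logistic recursion, and for general classes by the rank of Definition VI.1.

The constant is exact only in the limit of small error, and the remainder $\eta^{-6}$ in Theorem V.3 is unlikely to be best possible. Determining the worst case over all processes at a fixed error rate remains open.
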